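# A complexity dichotomy for a quantum subsystem's mean products of traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2014, Dyer gave a closed form for the mean trace of a power of the reduced density operator of a random pure state. The mean of a product of $\ell$ such traces, of total degree $N$, is governed by a polynomial $P_{\mathbf r}$ in the two dimensions, whose connected part $C_{\mathbf r}$ counts hypermaps. We prove that exact evaluation of this mean is #P-hard for unary input, even when the two dimensions are equal. We then classify all fixed algebraic points $(x,y)$. The value $P_{\mathbf r}(x,y)$ is computable in polynomial time if $x$ or $y$ is an integer, and is #P-hard otherwise. The value $C_{\mathbf r}(x,y)$ is computable in polynomial time if $xy=0$ or if $x,y$ are integers of opposite signs, and is #P-hard otherwise. Assuming the Exponential Time Hypothesis, the mean product costs $2^{\Theta(\ell)}$ in terms of the number of traces and $N^{\Theta(m)}$ in terms of the subsystem's dimension $m$, up to polynomial factors. Under the same hypothesis, counting rooted hypermaps with prescribed face degrees costs $2^{N^{1/2\pm o(1)}}$.

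## 1 Introduction

The starting point of this paper is a formula of Dyer [1]. Let $\hat\rho$ be the reduced density operator of an $m$-dimensional subsystem of an $mn$-dimensional system in a Haar-random pure state. To show that Lubkin's series [2] for the mean entropy diverges when $m>2$, Dyer proved that, for positive integers $r$,

$$
\langle \operatorname{Tr}\hat\rho^{\,r}\rangle=\frac{\Gamma(mn)\,r!}{\Gamma(mn+r)}\sum_{k=0}^{m-1}\binom{r-1}{k}\binom{m}{k+1}\binom{n+r-k-1}{n-1}. \tag{1}
$$

He observed that this also enumerates hypermaps with one face, and in [3] he extended the correspondence to several faces, as follows.

Let $\mathbf r=(r_1,\dots,r_\ell)$ be a list of positive integers with sum $N$. Let $\gamma\in S_N$ have cycles of these lengths, and write $c(\sigma)$ for the number of cycles of $\sigma$. Then

$$
\Big\langle\prod_{i=1}^{\ell}\operatorname{Tr}\hat\rho^{\,r_i}\Big\rangle=\frac{\Gamma(mn)}{\Gamma(mn+N)}P_{\mathbf r}(m,n),\qquad P_{\mathbf r}(x,y)=\sum_{\sigma\in S_N}x^{c(\sigma)}y^{c(\gamma\sigma)}. \tag{2}
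$$

Let $C_{\mathbf r}(x,y)$ be the same sum restricted to those $\sigma$ which, with $\gamma$, generate a transitive group. It enumerates hypermaps with face degrees $\mathbf r$ by edges and vertices. In particular, the number of such rooted hypermaps is $NC_{\mathbf r}(1,1)/z_{\mathbf r}$, where $z_{\mathbf r}$ is the order of the centraliser of $\gamma$. At positive integers, $P_{\mathbf r}$ and $C_{\mathbf r}$ are also the joint moments and cumulants of traces of powers of a complex Wishart matrix.

We ask how far (1) can be extended to products. Any formula built from a bounded number of sums and determinants, of polynomial size and with terms like those in (1), can be evaluated in polynomial time. We show that there is no such formula for (2) unless $\mathrm{FP}=\#\mathrm P$ (Theorem 2).

Our main result locates the boundary exactly (Theorems 3 and 4). For fixed algebraic numbers $x,y$, with $\mathbf r$ given in unary, it is as follows.

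| Quantity | Polynomial time | #P-hard |
|---|---|---|
| $P_{\mathbf r}(x,y)$ | $x\in\mathbb Z$ or $y\in\mathbb Z$ | everywhere else |
| $C_{\mathbf r}(x,y)$ | $xy=0$, or $x,y\in\mathbb Z$ with $xy<0$ | everywhere else |

Thus the tractable points of $P_{\mathbf r}$ are those where one variable is zero or, up to sign, the dimension of an actual subsystem. Assuming the Exponential Time Hypothesis, we also show that three standard methods of evaluation have essentially optimal exponents (Theorem 5).

Earlier work on these polynomials supplies formulae: a character expansion [4], generating functions for the cumulants [5], and recursions [3, 6]. We know of no earlier lower bound for evaluating them. The closest hardness results are those of Hepler [7] and of Ikenmeyer, Pak and Panova [8] for a single character of $S_N$, where the Young diagram is part of the input. In $P_{\mathbf r}$ the diagram is summed over. Hardness is also known for averages of vector and tensor contractions along an input graph [9, 10], whereas our input is only a list of exponents. The form of our classification is modelled on that of Jaeger, Vertigan and Welsh for the Tutte polynomial [11].

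Our method is to reduce modulo a prime $p$. A reservoir of dimension $n$ then behaves like one of negative dimension $n-p$. At negative dimension, a formula of Stanley [12] collapses the character expansion to a single Toeplitz determinant.

## 2 Preliminaries

All integer inputs are written in unary, and hardness refers to polynomial-time Turing reductions. Elements of a fixed number field are given by their coordinates in a fixed rational basis. The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT on $V$ variables cannot be solved in time $O(2^{\eta V})$.

For $I\subseteq\{1,\dots,\ell\}$, let $\mathbf r_I$ be the corresponding sublist and $N_I$ its sum. Within a list, $b^j$ means $j$ copies of $b$. Decomposing into orbits and applying Möbius inversion gives

$$
C_{\mathbf r}=\sum_{\pi}\mu(\pi)\prod_{I\in\pi}P_{\mathbf r_I},\qquad \mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!, \tag{3}
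$$

where $\pi$ runs over set partitions of $\{1,\dots,\ell\}$. Both $Q=P_{\mathbf r}$ and $Q=C_{\mathbf r}$ satisfy

$$
Q(y,x)=Q(x,y),\qquad Q(-x,-y)=(-1)^{N+\ell}Q(x,y). \tag{4}
$$

The first identity comes from the substitution $\sigma\mapsto(\gamma\sigma)^{-1}$, and the second from multiplicativity of the sign.

The character expansion [4] is

$$
P_{\mathbf r}(x,y)=\sum_{\lambda\vdash N}\frac{\chi^\lambda(\mathbf r)}{H_\lambda}\prod_{(i,j)\in\lambda}(x+j-i)(y+j-i), \tag{5}
$$

where $H_\lambda$ is the product of the hook lengths. It holds because $\sum_\sigma x^{c(\sigma)}\sigma$ acts on the representation $\lambda$ as the scalar $\prod_{(i,j)\in\lambda}(x+j-i)$. The standard facts about characters that we use are in [13, Chapter 7].

Introduce commuting variables $t_1,\dots,t_\ell$ with $t_i^2=0$. Put $t_I=\prod_{i\in I}t_i$, and let $[t]$ extract the coefficient of $t_1\cdots t_\ell$. For positive integers $a,b$, define

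$$
g_j=\sum_{I:\,N_I=j}t_I,\qquad T=(g_{b+j-i})_{i,j=1}^a,\qquad G=(g_{j-i})_{i,j=1}^a,
$$

$$
h=(-1)^{ab}\prod_{i=1}^a\prod_{j=1}^b(i+j-1).
$$

The matrix $G$ is upper triangular with unit diagonal. The integer $h$ is invertible modulo every prime $p\ge a+b$.

The first lemma is a case of Stanley's formula [12]. Here $a\times b$ is the diagram with $a$ rows of length $b$.

**Lemma 1.** *If $N>ab$, then $P_{\mathbf r}(a,-b)=0$. If $N=ab$, then*

$$
P_{\mathbf r}(a,-b)=h\,\chi^{a\times b}(\mathbf r),\qquad \chi^{a\times b}(\mathbf r)=[t]\det T.
$$

*Proof.* At $(a,-b)$, a term of (5) vanishes unless $\lambda$ fits inside $a\times b$. For the rectangle itself,

$$
H_\lambda=\prod(a+j-i)=|h|,\qquad \prod(-b+j-i)=h.
$$

This proves the assertions about $P_{\mathbf r}$.

The coefficient $[t]\,g_{j_1}\cdots g_{j_a}$ counts assignments of the cycles of $\gamma$ to $a$ boxes with total lengths $j_1,\dots,j_a$. This is the value at $\gamma$ of the permutation character on the cosets of $S_{j_1}\times\dots\times S_{j_a}$. The last assertion is therefore the Jacobi–Trudi formula. ∎

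All our reductions start from the following problem. An *instance* consists of positive integers $k,B,w_1,\dots,w_L$ with $\sum w_i=kB$. Let $Z$ be the number of partitions of $\{1,\dots,L\}$ into $k$ unordered blocks, each of weight $B$. A *triple instance* has $L=3k$ and $B/4<w_i<B/2$, so every block of weight $B$ has three elements.

**Lemma 2.** *Computing $Z$ for triple instances is #P-hard. Assuming ETH, for every $\epsilon>0$ it cannot be done in time $2^{o(k)}$, even when $B=O(k^{1+\epsilon})$.*

The proof is in Appendix 1. Since $Z\le k^L$, the Chinese remainder theorem recovers $Z$ from its residues modulo any $L$ distinct primes greater than $k$. The next lemma lets us adapt an instance to each prime. Rescaling to remove the off-diagonal terms of a character determinant is a device also used in [8].

**Lemma 3.** *Given an instance and integers $a\ge1$ and $b\ge3aB$, put*

$$
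\mathbf r=\big(aw_1,\dots,aw_L,(b-aB)^k\big), \tag{6}
$$

*so that $N=kb$. Exactly $k!\,Z$ set partitions have $N_I=b$ for every block $I$. For integers $j_1,\dots,j_k$ of absolute value less than $a$,*

$$
[t]\,g_{b+j_1}\cdots g_{b+j_k}=\begin{cases}(k!)^2Z&\text{if }j_1=\dots=j_k=0,\\0&\text{otherwise.}\end{cases} \tag{7}
$$

*Proof.* Consider a partition into $k$ blocks whose sums lie strictly between $b-a$ and $b+a$. Since $2(b-aB)\ge b+a$, no block contains two of the last $k$ entries. Each block therefore contains exactly one.

The sum of each block is then congruent to $b$ modulo $a$, so it equals $b$. Its other entries thus come from a block of weight $B$ in the instance. Conversely, each solution of the instance can receive the last $k$ entries in $k!$ ways. Ordering the blocks gives the second factor $k!$ in (7). ∎

## 3 Example case: $m=n=2$

The role of the primes can be seen already for two qubits. Put $\hat\rho_0=\hat{\mathbf 1}/2$. Before averaging, the nonzero terms of Lubkin's series are multiples of $\operatorname{Tr}[(\hat\rho-\hat\rho_0)^r]$ with $r$ even. For a list $\mathbf r$ of even integers, let $\kappa_{\mathbf r}$ be the joint cumulant of these traces.

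**Theorem 1.** *For $m=n=2$, computing $\kappa_{\mathbf r}$ is #P-hard.*

*Proof.* Write the eigenvalues of $\hat\rho$ as $(1\pm s)/2$. For even $r$ the centred trace is $2^{1-r}s^r$, and [1, Section 3] gives $\langle s^r\rangle=3/(r+3)$. Hence

$$
2^{N-\ell}\kappa_{\mathbf r}=\sum_\pi\mu(\pi)\prod_{I\in\pi}\frac{3}{N_I+3}. \tag{8}
$$

Take an instance and a prime $p>\max(k,6B+3)$. Use the list (6) with $a=2$ and $b=p-3$. All its entries are even.

For nonempty $I$, the exponent of $p$ in $N_I+3$ is at most $N_I/b$, with equality only when $N_I=b$. Indeed, $N_I>0$, and $p^j-3>j(p-3)$ for $j\ge2$.

Since $N=kb$, each denominator in (8) contains $p$ at most $k$ times. It contains $p$ exactly $k$ times only if all blocks have sum $b$. Lemma 3 now gives

$$
p^k\,2^{N-\ell}\kappa_{\mathbf r}\equiv(-1)^{k-1}(k-1)!\,k!\,3^kZ\pmod p.
$$

This determines $Z$ modulo $p$. The first $L$ admissible primes are polynomially bounded, so Lemma 2 completes the proof. ∎

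## 4 The general case

When the dimensions are part of the input, the mean product itself is hard.

**Theorem 2.** *Computing $\langle\prod_i\operatorname{Tr}\hat\rho^{\,r_i}\rangle$ from $(m,n,\mathbf r)$ is #P-hard, even when $m=n$ is a power of two.*

*Proof.* Given an instance, put $m=n=a=k$. For a prime $p\ge3kB+k$, put $b=p-k$ and take the list (6). Then $N=ab$. By (7), only the identity permutation contributes to $[t]\det T$. As $P_{\mathbf r}$ has integer coefficients, Lemma 1 gives

$$
P_{\mathbf r}(k,k)\equiv P_{\mathbf r}(k,-b)=h\,(k!)^2Z\pmod p.
$$

The left side is obtained from the mean by (2). The factor $h(k!)^2$ is invertible modulo $p$, because $a+b=p$. We recover $Z$ from $L$ such primes.

Adding items of weight $B$ increases $k$ without changing $Z$, so $k$ may be taken to be a power of two. ∎

At a fixed point $(x,y)$ we can no longer choose the rectangle. The prime chooses it for us.

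**Lemma 4.** *Fix nonzero algebraic numbers $x,y$ which are not a pair of integers of opposite signs. There are $\delta>0$ and a set $\mathcal P$ of primes, of positive lower density among the primes, such that each $p\in\mathcal P$ has associated integers $1\le a\le b$ with the following properties.*

1. *We have $a+b\le p$ and $b\ge p^\delta$. If neither $x$ nor $y$ is an integer, then also $a\ge p^\delta$.*
2. *If $Q$ is an integer polynomial satisfying (4), with known sign, then $Q(a,-b)\bmod p$ can be computed from $Q(x,y)$ in polynomial time.*

*Membership of $\mathcal P$, and the pair $(a,b)$, can be computed in time polynomial in $p$.*

*Proof.* Choose an algebraic integer $\theta$ and a positive integer $M$ with $x,y\in\mathbb Z[\theta,1/M]$. Let $\mathcal P$ consist of the sufficiently large primes modulo which the minimal polynomial of $\theta$ has a root. This set has positive lower density by the prime ideal theorem. A root, found by trial, defines a homomorphism $\phi:\mathbb Z[\theta,1/M]\to\mathbb F_p$.

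Let $z$ be one of $\pm x,\pm y$, and let $f$ be its minimal polynomial over $\mathbb Z$. Since $f(0)\ne0$, we have $\phi(z)\ne0$ for large $p$. Let $u\in\{1,\dots,p-1\}$ represent $\phi(z)$. Unless $z$ is a positive integer, $f(u)$ is a nonzero multiple of $p$. In that case $u\ge p^\delta$, for a fixed $\delta>0$ and all large $p$.

The representatives of $x,-y,-x,y$ add up to $2p$. For one of the pairs $(x,-y)$ and $(-x,y)$, the two representatives therefore add up to at most $p$. Call them $a\le b$. By hypothesis the members of that pair are not both positive integers, which proves the first property.

Finally, $(a,-b)$ is congruent to $(\phi(x),\phi(y))$ up to an interchange and an overall sign. By (4), $Q(a,-b)\equiv\pm\phi(Q(x,y))$, with a known sign. ∎

The rectangle may be nearly square, in which case Lemma 3 does not apply. We then use closed walks, whose appearance in Toeplitz determinants goes back to Kac [14].

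For a triple instance, define $4k$ steps by $e_i=w_i$ for $i\le3k$ and $e_i=-B$ for $3k<i\le4k$. Their sum is zero. Let $J_a(e)$ be the $a\times a$ matrix with ones in the positions $j-i=e$ and zeros elsewhere. For a positive integer $K$, put

$$
A_{a,K}=\sum_{i=1}^{4k}t_i\,J_a(Ke_i).
$$

**Lemma 5.** *If $KB<a\le K(B+1)$, then*

$$
[t]\operatorname{Tr}A_{a,K}^{4k}=4\,(a-KB)\,6^k(k!)^2Z.
$$

*Proof.* Sort the indices by their residues modulo $K$. This splits the matrix into $a-KB$ copies of $A_{B+1,1}$ and some copies of $A_{B,1}$. The latter contribute nothing, because $J_B(-B)=0$.

For $A_{B+1,1}$, the coefficient counts closed walks in $\{0,\dots,B\}$ which use each labelled step once. By cyclic rotation, this is $4k$ times the number that begin with a specified downward step.

Every downward step goes from $B$ to $0$. The upward steps therefore form $k$ runs, each of weight $B$. There are $k!\,Z$ choices for the ordered sets of steps in the runs, $6^k$ orders within the runs, and $(k-1)!$ orders for the remaining downward steps. ∎

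**Theorem 3.** *Fix algebraic numbers $x,y$. The function $\mathbf r\mapsto P_{\mathbf r}(x,y)$ is computable in polynomial time if $x$ or $y$ is an integer, and is #P-hard otherwise.*

*Proof.* The algorithm is in Appendix 2. Suppose that neither number is an integer, and take a triple instance. Choose $p\in\mathcal P$ with $p^\delta\ge4k(B+1)$, and let $a,b$ be as in Lemma 4. By Lemmas 1 and 4, one evaluation at $(x,y)$, of degree $ab\le p^2$, gives any desired value of $\chi^{a\times b}$ modulo $p$.

We use this to compute, modulo $p$, the integers

$$
\Delta_K=[t]\,\big(\det(1+A_{B+1,1})\big)^K,\qquad 1\le K\le4k.
$$

Put $a_0=K(B+1)\le a$ and $b_0=b-a+a_0$. Sorting indices modulo $K$ shows that $\Delta_K=[t]\det(1+A_{a_0,K})$. This vanishes if $a_0<4k$. Otherwise consider the list

$$
\mathbf r'=\big(b_0+Ke_1,\dots,b_0+Ke_{4k},\,b_0^{\,a_0-4k}\big).
$$

It has $a_0$ entries, all positive because $b_0\ge a_0>KB$, and its sum is $a_0b_0$.

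The corresponding matrix $T$ has order $a_0$, and its entries have no constant terms. Only their linear terms can therefore contribute to the product of all $a_0$ variables. The linear part of $T$ is $A_{a_0,K}+S\cdot1$, where $S$ is the sum of the last $a_0-4k$ variables. Hence

$$
\chi^{a_0\times b_0}(\mathbf r')=(a_0-4k)!\,\Delta_K.
$$

The rectangle $a\times b$ has exactly one border strip of length $a+b-1$. It has sign $(-1)^{a-1}$, and its removal leaves $(a-1)\times(b-1)$. Applying the Murnaghan–Nakayama rule $a-a_0$ times gives

$$
\chi^{a\times b}(a+b-1,\,a+b-3,\dots,a_0+b_0+1,\,\mathbf r')=\pm(a_0-4k)!\,\Delta_K,
$$

with a known sign. As $a_0<p$, we obtain $\Delta_K$ modulo $p$.

Now $\Delta_K=[t]\exp\big(K\log\det(1+A_{B+1,1})\big)$ is a polynomial in $K$ of degree at most $4k$, and it vanishes at $K=0$. By Lemma 5, its linear coefficient is

$$
[t]\log\det(1+A_{B+1,1})=-\frac1{4k}[t]\operatorname{Tr}A_{B+1,1}^{4k}=-6^k(k-1)!\,k!\,Z.
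$$

Interpolation at $K=0,\dots,4k$ is valid modulo $p$, since $p>4k$. It yields $Z$ modulo $p$. Because $\mathcal P$ has positive lower density, it contains $3k$ admissible primes of polynomial size. ∎

Hardness of $C_{\mathbf r}$ does not follow from this, since (3) and its inverse have exponentially many terms. The next lemma extracts a Toeplitz quantity from polynomially many connected values instead.

**Lemma 6.** *Let $a\le b$, let $p\ge a+b$ be prime, and suppose that $N=qb$ for an integer $q$ with $1\le q\le\ell$. The polynomials $C_{(\mathbf r,b^j)}/j!$ have integer coefficients. The residues modulo $p$ of*

$$
C_{(\mathbf r,b^j)}(a,-b)/j!\quad(0\le j\le a\ell)\qquad\text{and}\qquad C_{(b^j)}(a,-b)\quad(1\le j\le a)
$$

*determine $[t]\operatorname{Tr}\big[(G^{-1}T)^q\big]$ modulo $p$, in polynomial time.*

*Proof.* Let $S_j$ permute the $j$ added cycles of $\gamma$, commuting with $\gamma$ and fixing all other points. It acts by conjugation on the permutations counted by $C_{(\mathbf r,b^j)}$, preserving their monomials. A permutation which commutes with a transitive group and has a fixed point is the identity. The action is therefore free, which proves integrality.

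From here on, evaluate all polynomials at $(a,-b)$. Put

$$
F_I(v)=\sum_{j\ge0}P_{(\mathbf r_I,b^j)}\frac{v^j}{j!},\qquad D=F_\emptyset,\qquad R(v)=\sum_{j\ge0}C_{(\mathbf r,b^j)}\frac{v^j}{j!},
$$

with $P=1$ for the empty list. The exponential formula gives $R=[t]\log\sum_IF_It_I$, and so

$$
D^\ell R=\sum_\pi\mu(\pi)\,D^{\ell-|\pi|}\prod_{I\in\pi}F_I. \tag{9}
$$

By Lemma 1, $F_I$ is a polynomial of degree at most $a-N_I/b$. Let $f_I$ be its coefficient in that degree, taken to be zero unless the degree is a nonnegative integer. In every term of (9) the degree bounds add up to $a\ell-q$. Therefore

$$
[v^{a\ell-q}]\,D^\ell R=\sum_\pi\mu(\pi)\,f_\emptyset^{\ell-|\pi|}\prod_{I\in\pi}f_I. \tag{10}
$$

All subscripts in $T$ are less than $2b$. Appending $j$ parts equal to $b$, with variables $t'_1,\dots,t'_j$, thus replaces $T$ by $T+(t'_1+\dots+t'_j)G$. When $N_I+jb=ab$, Lemma 1 gives

$$
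f_I=h\,[t_Iv^j]\det(T+vG).
$$

Every monomial $t_Iv^j$ in this determinant satisfies $N_I+jb=ab$. Hence $\sum_If_It_I=h\det(T+G)$, and $f_\emptyset=h$. Since $\det G=1$, the right side of (10) equals

$$
h^\ell\,[t]\log\det(1+G^{-1}T)=h^\ell\sum_{u\ge1}\frac{(-1)^{u-1}}{u}[t]\operatorname{Tr}\big[(G^{-1}T)^u\big].
$$

Give $t_i$ weight $r_i$. The $(i,j)$ entry of $G^{-1}T$ is homogeneous of weight $b+j-i$, so the $u$th trace has weight $ub$. Only $u=q$ contributes, and

$$
[v^{a\ell-q}]\,D^\ell R=\frac{(-1)^{q-1}h^\ell}{q}\,[t]\operatorname{Tr}\big[(G^{-1}T)^q\big]. \tag{11}
$$

The required coefficients of $R$ are given modulo $p$. The polynomial $D$ is the truncation at degree $a$ of $\exp\sum_{j\ge1}C_{(b^j)}v^j/j!$. Computing it needs division only by integers at most $a<p$. As $h$ is invertible modulo $p$, (11) proves the lemma. ∎

**Theorem 4.** *Fix algebraic numbers $x,y$. The function $\mathbf r\mapsto C_{\mathbf r}(x,y)$ is computable in polynomial time if $xy=0$ or if $x,y$ are integers of opposite signs. It is #P-hard otherwise.*

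*Proof.* The algorithm is again in Appendix 2. In the remaining cases, take a triple instance and a prime $p\in\mathcal P$ with $p>4k$ and $p^\delta\ge3B^2(B+1)$. Let $a,b$ be as in Lemma 4. By Lemmas 4 and 6, polynomially many evaluations at $(x,y)$ give $[t]\operatorname{Tr}[(G^{-1}T)^q]$ modulo $p$. We choose the list according to the size of $a$.

Suppose first that $a<B(B+1)$. Then $b\ge3aB$, so we may use the list (6), with $q=k$. Every entry is at least $a$, so $G=1$. By (7),

$$
[t]\operatorname{Tr}\big[(G^{-1}T)^k\big]=a\,(k!)^2Z.
$$

Suppose next that $a\ge B(B+1)$. Then $K=\lceil a/(B+1)\rceil$ satisfies $KB<a\le K(B+1)$. Use the positive entries $r_i=b+Ke_i$, for which $q=\ell=4k$. The entries of $T$ have no constant terms, and there are as many factors $T$ as variables. Only the linear part $A_{a,K}$ of $T$, and the constant part $1$ of $G^{-1}$, can contribute. By Lemma 5,

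$$
[t]\operatorname{Tr}\big[(G^{-1}T)^{4k}\big]=4(a-KB)\,6^k(k!)^2Z.
$$

In both cases the coefficient of $Z$ is invertible modulo $p$. As before, $3k$ primes of polynomial size determine $Z$. ∎

These reductions are economical enough to match the algorithms of Appendix 2. Below, "poly" denotes a polynomial in $N+m+n$.

**Theorem 5.** *The following upper bounds hold unconditionally, and the lower bounds hold under ETH.*

1. *The mean product (2) can be computed in time $2^{O(\ell)}\,\mathrm{poly}$, but not in time $2^{o(\ell)}\,\mathrm{poly}$, even when $m=n$.*
2. *It can be computed in time $(N+1)^m\,\mathrm{poly}$, but not in time $N^{o(m)}\,\mathrm{poly}$, even when $m=n$.*
3. *For any fixed positive integers $m,n$, the value $C_{\mathbf r}(m,n)$ can be computed in time $2^{O(\sqrt N)}$, but not in time $2^{O(N^{1/2-\epsilon})}$ for any $\epsilon>0$. The same holds for the two-qubit cumulant $\kappa_{\mathbf r}$.*

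*Proof.* The upper bounds are proved in Appendix 2.

For the first lower bound, apply the reduction of Theorem 2 to the triple instances of Lemma 2. It makes polynomially many queries, of size polynomial in $k$, each with $\ell=4k$.

For the second, we use a theorem of Bringmann, Dürr and Węgrzycki [15, Theorem 1.1]. Assuming ETH, one cannot decide in time $2^{o(L)}B^{o(k)}$ whether $L$ items of given integer sizes fit into $k$ bins of capacity $B$. The number of bins is treated there as a fixed parameter.

Given such a problem, reject it if the total size exceeds $kB$. Otherwise add items of size one until the total is $kB$. A packing exists exactly when $Z>0$. The reduction of Theorem 2 computes $Z$ from at most $kB$ queries with $m=n=k$ and $N\le(kB)^{O(1)}$, where the exponent is absolute. An algorithm with time $N^{o(m)}\,\mathrm{poly}$ would contradict the cited theorem.

For the third, assume $m\le n$ and $\epsilon<1/2$, and take triple instances with $B=O(k^{1+\epsilon})$. Use the first $3k$ primes exceeding $\max(4k,3mB+n)$. By the prime number theorem they are all $O(k^{1+\epsilon})$.

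For each of these primes put $a=m$ and $b=p-n$. Then $(a,-b)\equiv(m,n)$ modulo $p$, with $a+b\le p$ and $b\ge3aB$. Lemma 6, applied to the list (6), gives $a(k!)^2Z$ modulo $p$, as in Theorem 4. Every query has total degree at most $(k+4ak)b=O(k^{2+\epsilon})$.

Since $(2+\epsilon)(1/2-\epsilon)<1$, the excluded running time would compute $Z$ in time $2^{o(k)}$, contrary to Lemma 2. The queries in Theorem 1 have degree $k(p-3)=O(k^{2+\epsilon})$, so the same argument applies to $\kappa_{\mathbf r}$. ∎

## 5 Discussion and Conclusions

Efficient evaluation extends from (1) in two directions: to logarithmically many traces in any dimension, and to arbitrarily many traces in bounded dimension. Under ETH, Theorem 5 shows that the exponents governing both extensions are optimal up to constant factors.

For hypermaps the obstruction appears sooner. Although $P_{\mathbf r}(1,1)$ is simply $N!$, its connected part is #P-hard. Counting rooted hypermaps with prescribed face degrees is therefore hard even when vertices, edges and genus are not recorded. Under ETH, the exponent $1/2$ obtained by tabulating over all integer partitions cannot be lowered.

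Our bounds concern exact evaluation in the worst case, and do not exclude good approximations. One exponent also remains undetermined. As a function of $N$ alone, the mean product can be computed in time $2^{O(\sqrt N)}\,\mathrm{poly}$. The reduction of Theorem 2 has $N=O(k^{3+\epsilon})$, so under ETH it excludes only powers of $N$ below $1/3$ in the exponent.

## Appendix 1: Partition problems with small weights

Here we prove Lemma 2. The construction combines Beneš's routing network [16], Behrend's use of a squared norm [17], and the dummy items of Garey and Johnson [18].

Counting perfect matchings in bipartite graphs is #P-hard [19]. Curticapean [20] proved that it cannot be done in time $2^{o(s)}$ for graphs with $s$ vertices on each side and $O(s)$ edges. His assumption is the counting version of ETH, which ETH implies.

We may assume that the two sides have equal size $s$ and that all degrees lie between one and three. Indeed, a vertex of larger degree can be split into two vertices, one keeping two of its edges and the other the rest, joined through a new vertex of degree two. This preserves the number of perfect matchings. The number of splittings needed is linear in the number of edges.

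**Routing.** Fix an integer $d>6/\epsilon$, put $M=\lceil s^{1/d}\rceil$, and identify each side with a subset of the grid $\{1,\dots,M\}^d$.

Every permutation $\omega$ of the grid is a product of $2d-1$ permutations, of which the $i$th changes only coordinate $j(i)=\min(i,2d-i)$. To see this, consider the lines in the first coordinate direction. For each point $\xi$, join the line through $\xi$ to the line through $\omega(\xi)$. The result is an $M$-regular bipartite multigraph, which by König's theorem has a proper edge colouring with $M$ colours. First change the first coordinate of each point to its colour. Then correct the other coordinates by induction within each slice, and finally correct the first coordinate. All of this takes polynomial time.

Split the edges of our graph into three matchings, extend each to a permutation of the grid, and factorise these permutations. Replace every edge by the resulting path of length $2d-1$, with new interior vertices. As the length is odd, the new graph is bipartite with equal sides and has the same number of perfect matchings. Its number of edges is $k=\Theta(s)$.

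Each vertex now has a grid point and a level $i\in\{0,\dots,2d-1\}$. Its *class* records the level and, for an interior vertex, which of the three matchings it came from. The class and the point determine the vertex. The even levels form the left side.

**Labels.** The *tag* of a vertex at level $i$ with point $\xi$ consists of its class and the coordinates $\xi_{j(i)}$ and $\xi_{j(i+1)}$, where these are defined. Encode tags injectively as nonnegative integers of size $O(M^2)$. Give left and right vertices, respectively, the vectors

$$
(\xi,\|\xi\|^2,\mathrm{tag},0)\qquad\text{and}\qquad(\xi,\|\xi\|^2,0,\mathrm{tag}).
$$

Read these as mixed-radix integers, with radices large enough that adding two of them causes no carry. This gives labels $0\le\alpha(u)\le\Lambda$, where

$$
\Lambda=O(M^{d+6})=O(s^{1+6/d}).
$$

We claim that if $uv$ is an edge, then $(u,v)$ is the only left–right pair with label sum $\alpha(u)+\alpha(v)$. Let their points be $\xi,\eta$, which differ only in the coordinate $j$ assigned to that edge. Let a pair with the same label sum have points $\xi',\eta'$.

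The tags agree, so the classes agree, $\xi'_j=\xi_j$ and $\eta'_j=\eta_j$. The sums of the points agree, as do the sums of their squared norms. By the parallelogram law,

$$
\|\xi'-\eta'\|=\|\xi-\eta\|=|\xi_j-\eta_j|=|\xi'_j-\eta'_j|.
$$

Thus $\xi'-\eta'=\xi-\eta$. Together with $\xi'+\eta'=\xi+\eta$, this proves the claim.

**Items.** Create one item for each edge, and $\deg u$ items for each vertex $u$. One item at each vertex has bit $\beta=1$, and the others have $\beta=0$. Assign types and values as follows.

| Item | Type | Value |
|---|---|---|
| left vertex $u$ | 1 | $2\alpha(u)+\beta$ |
| right vertex $v$ | 2 | $2\alpha(v)+1-\beta$ |
| edge $uv$ | 4 | $4\Lambda-2\alpha(u)-2\alpha(v)$ |

Put $U=32\Lambda+15$ and $B=7U$, and give each item the weight $2U+8\cdot\text{value}+\text{type}$. There are $3k$ items, with total weight $kB$, and every weight lies between $2U$ and $3U$. This is a triple instance with $B=O(k^{1+\epsilon})$.

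Reducing modulo 8 shows that a triple of weight $B$ has one item of each type, and that its values sum to $4\Lambda+1$. By parity, its two bits agree. By the claim, its vertex items belong to the ends of its edge item. Conversely, every such triple has weight $B$.

In any solution, the edges whose triples have bit one form a perfect matching. Given that matching, the remaining items at each vertex can be distributed freely among its other edges. Hence $Z$ is the number of perfect matchings multiplied by the known factor $\prod_u(\deg u-1)!$. Both assertions of Lemma 2 follow. ∎

## Appendix 2: The matching algorithms

The methods here are standard. All integers that arise have polynomially many digits.

**Few traces.** Take $m\le n$. Andréief's identity, applied to the eigenvalue integral for $P_{\mathbf r}$ in [3, equation (2.4)], gives

$$
P_{\mathbf r}(m,n)=\frac{[t]\det\Big(\sum_It_I\,(n-m+i+j+N_I)!\Big)_{i,j=0}^{m-1}}{\prod_{i=0}^{m-1}i!\,(n-m+i)!}.
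$$

A determinant over a commutative ring can be computed with polynomially many ring operations and no division [21]. Each operation here takes time $4^\ell\,\mathrm{poly}$.

**Small dimension.** If $x=m$ is a positive integer, only diagrams with at most $m$ rows contribute to (5). There are at most $(N+1)^m$ such diagrams of size at most $N$. Applying the Murnaghan–Nakayama rule to one entry of $\mathbf r$ at a time computes all the required characters in time $(N+1)^m\,\mathrm{poly}$.

Together with (4) and $P_{\mathbf r}(0,y)=0$, this also proves the tractable part of Theorem 3.

**Small total degree.** There are $2^{O(\sqrt N)}$ partitions of integers up to $N$. The same rule therefore computes the character tables of $S_1,\dots,S_N$, and hence all the polynomials $P_{\mathbf r_I}$, in time $2^{O(\sqrt N)}$. Separating the orbit which contains the first cycle gives

$$
C_{\mathbf r}=P_{\mathbf r}-\sum_{1\in I\subsetneq\{1,\dots,\ell\}}C_{\mathbf r_I}P_{\mathbf r_{I^c}}. \tag{12}
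$$

Collect the sets $I$ which give the same multiset $\mathbf r_I$, using binomial coefficients for their multiplicities. The recursion then takes time $2^{O(\sqrt N)}$. It also computes $\kappa_{\mathbf r}$ from the moments used in (8).

**Integers of opposite signs.** By (4), it is enough to treat a fixed point $(a,-b)$ with $a,b$ positive integers. If some $r_i>ab$, then $C_{\mathbf r}(a,-b)=0$ by Lemma 1 and (3). Otherwise $\mathbf r$ has at most $(N+1)^{ab}$ submultisets, and (12) runs in polynomial time. Finally, $C_{\mathbf r}(x,y)=0$ when $xy=0$. This proves the tractable part of Theorem 4.
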